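# Dynamic Programming for AI Test Selection under Correlated Features Is Near-Optimal, Assuming SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI that recommends diagnostic tests affects both the current decision and what the human learns for later ones. Guan, Raman, and Fang (2026) model this with $n$ correlated features and at most $k$ tests per round, and plan $T$ rounds by dynamic programming in roughly $T^n$ time. Their NP-hardness result needs a growing budget $k$ and leaves room for much faster algorithms. We prove that, under the Strong Exponential Time Hypothesis (SETH), the exponent cannot be substantially improved, even for Gaussian features and squared loss.

First, no algorithm finds an optimal policy in time $T^{(1-\varepsilon)n}n^{O(n)}$ times a polynomial in the input length. This holds even when $k=2$, learning is geometric, and the covariance is arbitrarily close to the identity. Here the learning rate and discount factor are part of the input.

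Second, suppose the learning curve is given as a table and strong correlation is allowed. For every fixed $n\ge10$ and fixed discount factor, no $O(T^{n-7-\varepsilon})$-time algorithm comes within a factor $2^T$ of optimal, even when $k=1$. This bound extends to infinite horizons, where it matches truncated dynamic programming up to an additive constant in the exponent.

## 1 Introduction

When an AI chooses which tests a person sees, it also chooses what that person gets to practice. Noti et al. (2025) formalized this tradeoff and showed that it is easy to resolve for independent features: the AI ranks the tests once and repeats the best ones. Guan et al. (2026) showed that correlation breaks this rule. A human who imputes unseen results carries their misconceptions about those results into every prediction, so a good policy may need to vary its tests.

To compute such a policy, Guan et al. tabulate every possible vector of exposure counts. With $n$ features and $T$ rounds there are about $T^n$ vectors, and their exact experiments stop at $n=3$. Their hardness theorem does not explain this cost. It concerns one round, a human who already knows every coefficient, and a budget that grows with $n$. For one or two tests per round, that problem is solved by enumeration. It was therefore possible that planning takes $2^{O(n)}\mathrm{poly}(T)$ time, or becomes easy under weak correlation, or admits a fast approximation.

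We show that, assuming SETH, none of these holds in the worst case. For geometric learning and arbitrarily weak correlation, exact planning needs exponent $(1-o(1))n$. For general learning curves and strong correlation, even very poor approximations need exponent $n-O(1)$.

For intuition, consider a doctor who overweights one lab value and underweights another. When she sees a third test correlated with both, the two mistakes may cancel. Practice on either lab value upsets the balance, and the right amount of practice on the other restores it. The third test is thus safe to recommend only when her remaining errors satisfy a linear equation. With many tests, these equations turn the grid of exposure counts into a maze.

We make three contributions, with running-time bounds conditional on SETH:

1. **Exact planning.** We rule out exponent $(1-\varepsilon)n$ for $k=2$, geometric learning, and covariance arbitrarily close to the identity, with the learning rate and discount factor given as input (Theorem 3.1).
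2. **Approximate planning.** For $k=1$, tabulated learning curves, and fixed $n\ge 10$, we rule out exponent $n-7-\varepsilon$ for ratio $2^T$. When $n$ is part of the input, achieving this ratio is NP-hard (Theorem 4.1).
3. **Infinite horizons.** In the same tabulated setting, the bound applies to additive approximation. It even applies to distinguishing nearly perfect assistance from nearly useless assistance (Corollary 5.1).

## 2 Model and Problem Setup

### 2.1 Model

We use the Gaussian squared-loss model of Guan et al. with noiseless labels. Lower bounds for this case also apply to their general model.

Features are $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and the label is $y=a^\top x$. In round $t=0,1,\dots$, the AI shows a set $S_t\subseteq[n]$ with $|S_t|\le k$. The human predicts $\hat a^\top\mathbb E[x\mid x_{S_t}]$.

Let $E_i=a_i-\hat a_i^{(0)}$ be the initial error on feature $i$. After $m_i$ showings, the error is
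$$e_i=a_i-\hat a_i=E_i\,\psi(m_i),\qquad \psi=\sqrt\phi .$$
The learning curve $\phi$ is shared by all features, is non-increasing, starts at $1$, and tends to $0$. It is *geometric* if $\phi(m)=\alpha^{-2m}$ for some $\alpha>1$. It is *tabulated* if the input lists $\psi(0),\dots,\psi(T)$ and $\psi(T)=0$. All inputs are rational.

For random variables, write $\langle U,V\rangle=\mathbb E[UV]$, and let $P_S$ be the orthogonal projection onto the span of $\{x_i:i\in S\}$. Let $W=\sum_ie_ix_i$ be the human's current misconception. The prediction equals $P_S(y-W)$, so the expected squared loss at count vector $\mathbf m$ is
$$\mathcal L(S,\mathbf m)=\|y-P_Sy\|^2+\|P_SW\|^2. \tag{1}$$
This is the identity in Appendix D.1 of Guan et al.

The dynamics are deterministic, so a policy $\pi$ is a sequence of sets. For a horizon $H\le\infty$ and $\delta\in(0,1)$, the AI minimizes
$$J_H(\pi)=\sum_{t<H}\delta^t\mathcal L(S_t,\mathbf m^{(t)}),$$
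where $\mathbf m^{(t)}$ counts showings before round $t$. For constant $k$, the dynamic program of Guan et al. (their Proposition 6.1) minimizes $J_T$ in time $T^{n+O(1)}$ times a polynomial in the input length. The $O(1)$ covers the time index and exact arithmetic.

**Assumption 2.1 (SETH; Impagliazzo and Paturi, 2001).** For every $\varepsilon>0$ there is a width $\kappa$ such that satisfiability of $\kappa$-CNF formulas on $v$ variables cannot be decided in time $O(2^{(1-\varepsilon)v})$.

### 2.2 Warm Up: Test Selection with Independent Features

As a baseline, we record the finite-horizon version of the stationarity theorem of Noti et al.

**Proposition 2.2 (Independent features).** If $\Sigma=I$, some stationary policy minimizes $J_T$, and it can be found with $O(nT+n\log n)$ arithmetic operations.

Each test becomes more valuable with use and does not affect the others, so switching cannot help (Appendix A.1). We next show that an arbitrarily small perturbation of $\Sigma$ raises the exponent of $T$ from $1$ to nearly $n$.

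## 3 Exact Planning Is Slow Even with Weak Correlation

**Theorem 3.1 (Exact planning under geometric learning).** Assume SETH, and fix $\varepsilon,\rho\in(0,1)$. No algorithm finds a policy minimizing $J_T$ in time
$$T^{(1-\varepsilon)n}\cdot n^{O(n)}\cdot\mathrm{poly}(\text{input length}),$$
even on instances with $k=2$, $\|\Sigma-I\|_2\le\rho$, and $\phi(m)=\alpha^{-2m}$. The parameters $n$, $T$, $\alpha$, and $\delta$ are part of the input.

A geometric curve has only one parameter, so the formula must be encoded in the covariance matrix and the coefficients. We do this through the following intermediate problem.

**Definition 3.2 (Guarded counter system).** Each *counter* $j$ has a sign $\sigma_j\in\{\pm1\}$, a target $M_j\in\mathbb N$, and a value $m_j$ that starts at $0$. Each *rule* $s$ has a set $I_s$ of counters and a guard
$$G_s(\mathbf m)=\beta_s+\sum_j\sigma_jg_{sj}m_j,$$
where $\beta_s\in\mathbb Z$, $g_{sj}\in\mathbb N$, and $g_{sj}=0$ for $j\in I_s$. A move picks a rule with $G_s(\mathbf m)=0$ and adds $1$ to one counter in $I_s$. A *solution* is a sequence of moves ending at $\mathbf M$. Every solution has length $T=\sum_jM_j$.

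**Proposition 3.3 (Formulas as counter systems).** Fix $\kappa$, $c$, and $\eta>0$. From a $\kappa$-CNF with $v$ variables and at most $cv$ clauses, one can compute in polynomial time a guarded counter system that has a solution exactly when the formula is satisfiable. It has at most $(1+\eta+o(1))v^{2/3}$ counters and rules in total, and $T\le2^{v^{1/3}}\mathrm{poly}(v)$.

**Proposition 3.4 (Counter systems as test selection).** Fix a rational $\rho\in(0,1)$. From a system with $n-1$ counters and rules in total and $T\ge1$, one can compute in polynomial time an instance with $n$ features, $k=2$, geometric learning, and $\|\Sigma-I\|_2\le\rho$. Each counter and each rule is a feature. If the system has a solution, every policy minimizing $J_T$ lists the rule–counter pairs of a solution.

To obtain the full exponent, almost every feature must store $\log T$ bits of the computation. The rules and their bookkeeping must therefore use only $o(n)$ features. Proposition 3.3 achieves this by storing the formula in a square table and checking updates with constantly many checksums.

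In Proposition 3.4, tiny correlations make all pairs except the intended rule–counter pairs slightly redundant, and hence too costly. The misconception seen through a rule's feature evaluates its guard. The loss on the counter features forces the final counts to equal their targets. Full proofs are in Appendices A.3 and A.4.

## 4 Approximation Is Slow Even with One Test per Round

With general learning curves and strong correlation, the bound holds for each fixed $n\ge10$ and survives approximation.

**Theorem 4.1 (Approximate planning).** Fix a rational $\delta\in(0,1)$, and consider instances with $k=1$ and a tabulated learning curve.

1. Assume SETH, and fix $n\ge10$ and $\varepsilon>0$. No $O(T^{n-7-\varepsilon})$-time algorithm always returns a policy with $J_T(\pi)\le2^T\min J_T$, even when all numbers have $O(T)$ bits.
2. When $n$ is part of the input, no polynomial-time algorithm does so unless $\mathrm P=\mathrm{NP}$.

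Both parts follow from one unconditional construction.

**Proposition 4.2 (Gap construction).** Let $A_1,\dots,A_N\subseteq[d]$, let $r\ge1$, and put $n=r+7$. There is an integer $T=O(n^3Nd)$ with the following property. Let $\theta$ be a power of $1/2$ with $\theta\le1/(10T)$ and $\theta^2\le(1-\delta)/2$. Then one can compute in polynomial time an instance with $n$ features, $k=1$, a tabulated curve, and $1\le\operatorname{Var}(y)\le2$, such that:

1. If at most $r$ of the sets cover $[d]$, some policy has loss at most $11\theta^2$ in every round.
2. Otherwise, no policy has loss below $1$ in each of its first $T$ rounds. Moreover, for every policy and every $T\le H\le\infty$,
$$J_H(\pi)\ge\operatorname{Var}(y)\sum_{T-1\le t<H}\delta^t .$$

For fixed $n$, all numbers have $O(\log\frac1\theta)$ bits, and the construction takes time $O(T\log\frac1\theta+\log^2\frac1\theta)$. Whether the first $T$ losses of a given policy are all below $1$ can be checked in $O(T)$ steps.

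The construction makes the human's misconception behave like a point in the plane. Each test has a line on which it is safe, and showing the test moves the point by an amount read from the learning curve. To remain safe, the AI must interleave several copies of one word so that they match another word. Those two words encode the covering problem (Appendices A.5–A.7).

## 5 Infinite Horizons and Truncation

For the infinite horizon, Guan et al. obtain additive error $\eta$ by running their dynamic program for
$$\bar T=\left\lceil\frac{\log\bigl(\bar L/((1-\delta)\eta)\bigr)}{\log(1/\delta)}\right\rceil$$
rounds, where $\bar L$ is the largest one-round loss (their Proposition 6.2). They show that this truncation bound is tight when the suffix is arbitrary. We show that no other method substantially improves the exponent in the resulting time $\bar T^{\,n+O(1)}$. Below, an algorithm need only output the first $T$ actions of its policy.

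**Corollary 5.1 (Infinite horizons).** Assume SETH, and fix $n\ge10$ and $\varepsilon>0$. Consider $J_\infty$ with $k=1$ and a curve tabulated up to $T$.

1. For fixed rational $\delta$, no algorithm attains ratio $2^T$ in time $O(T^{n-7-\varepsilon})$. No algorithm attains a given additive error $\eta$ in time $O(\bar T^{\,n-7-\varepsilon})$, even when $\bar T=\Theta(T)$. Both statements hold with $O(T)$-bit numbers.
2. Fix a rational $\gamma\in(0,1/2)$ and let $\delta=1-\gamma/T$. Let $J_\emptyset$ be the loss of never showing a test. No $O(T^{n-7-\varepsilon})$-time algorithm distinguishes $\min J_\infty\le\gamma J_\emptyset$ from $\min J_\infty\ge(1-\gamma)J_\emptyset$, even with $O(\log T)$-bit numbers.

The second part says that even learning whether assistance is worth providing can cost nearly as much as planning. The proof is in Appendix A.7.

## 6 Related Works

**Human-AI Collaboration.** The closest work is Guan et al. (2026), whose model extends Noti et al. (2025). They prove NP-hardness and exclude an FPTAS using a growing budget. Strong inapproximability is also known for one-shot variable selection with a growing budget (Foster et al., 2015). Guo and Spiess (2026) prove NP-hardness of highlighting a single feature in a one-shot model where the human draws inferences from the AI's choice. In our instances each round is easy on its own, and the difficulty comes from learning across rounds.

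**Optimality of Dynamic Programs.** Abboud et al. (2015) prove under SETH that the standard dynamic program for the longest common subsequence of several strings has the optimal exponent. Our results are of the same kind and borrow several tools. The passage from formulas to covers is the split-and-list method of Williams (2005) and Pătraşcu and Williams (2010). The first step of Appendix A.3 adapts the Subset Sum reduction of Abboud et al. (2019), whose consistency check rests on the convexity idea of Behrend (1946). Identifying a sparse vector by its moments is classical, as is looking up a table by row and column.

**Shuffles of Words.** Van Bevern et al. (2016) prove that recognizing interleavings of binary words is W[2]-hard in the number of words, and Bodlaender and Mallem (2026) prove XNLP-completeness. Lemma A.2 adapts the idea of van Bevern et al. that offsets into identical words can select the sets of a cover. We use it only as a tool. The new step in Theorem 4.1 is realizing such a process with one Gaussian test per round, one shared learning curve, and an arbitrarily large loss gap.

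## 7 Discussion

**Implications for Heuristics.** The beam search of Guan et al. takes time roughly proportional to its width times a polynomial in $T$. Under SETH, Theorem 4.1 therefore requires width $T^{n-O(1)}$ for any constant worst-case ratio on tabulated curves. Guarantees for narrow beams must rely on further assumptions about the instance.

**Limitations.** The running-time bounds are conditional and worst-case, and both constructions use large initial errors that nearly cancel. Theorem 3.1 concerns exact optimality and takes $\alpha$ and $\delta$ very close to $1$. Theorem 4.1 uses a nearly singular covariance and a non-convex learning curve, and it leaves an additive constant gap in the exponent. We do not claim inapproximability under weak correlation or geometric learning.

**Open Questions.** Does Theorem 3.1 hold for a fixed rate such as $\alpha=1.05$, or for $k=1$? It is also open whether convex learning curves permit fast approximation.

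## A Proofs

### A.1 Independent Features

*Proof of Proposition 2.2.* By (1), showing feature $i$ at count $m$ reduces the loss by $g_i(m)=a_i^2-E_i^2\phi(m)$, which is non-decreasing in $m$. Put $V_i=\sum_{m<T}\delta^mg_i(m)$.

Suppose a policy shows $i$ at times $t_0<t_1<\cdots<T$. Let $r_m=\delta^{t_m-m}$, with $r_m=0$ if there is no such showing. This sequence is non-increasing. Chebyshev's sum inequality with weights $\delta^m$ bounds the total gain from $i$:
$$\sum_{m<T}\delta^mr_mg_i(m)\le f_iV_i,\qquad f_i=\frac{\sum_m\delta^{t_m}}{\sum_{m<T}\delta^m}.$$
We have $0\le f_i\le1$ and $\sum_if_i\le k$. It is therefore optimal always to show the at most $k$ features with the largest positive $V_i$. ∎

### A.2 Prescribing the Initial Misconception

Both constructions use one extra feature, the *anchor*, which is too costly to show.

**Lemma A.1.** Take Gaussian features $x_1,\dots,x_{n-1}$ with covariance $\Sigma\succ0$ and initial errors $E_j$, and let $b\in\mathbb R^{n-1}$. Let $V$ be the element of their span with $\langle x_i,V\rangle=b_i$ for all $i$, and put $U=V-\sum_jE_jx_j$. Choose
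$$C>\|U\|+\sum_j|E_j|\,\|x_j\|,\qquad B\ge2C.$$
Add a feature $x_\star=\xi+U/B$, where $\xi$ is an independent standard normal, with $a_\star=0$ and $E_\star=B$. The enlarged covariance is positive definite. At every state with $m_\star=0$,
$$\langle x_i,W\rangle=b_i+\sum_{j<n}\Sigma_{ij}(e_j-E_j)\qquad(i<n), \tag{2}$$
and every set containing the anchor has loss at least $B^2/3$.

*Proof.* Positive definiteness follows from the independence of $\xi$. When $m_\star=0$, we have $W=B\xi+W'$, where
$$W'=U+\sum_je_jx_j=V+\sum_j(e_j-E_j)x_j.$$
This gives (2). Since $|e_j|\le|E_j|$, both $\|U\|$ and $\|W'\|$ are at most $C$. Hence $\langle x_\star,W\rangle\ge B-C^2/B\ge3B/4$ and $\|x_\star\|^2\le5/4$. By (1), any set containing the anchor has loss at least $\langle x_\star,W\rangle^2/\|x_\star\|^2\ge B^2/3$. ∎

For rational data and integer $B$, the enlarged instance is rational and is found by solving one linear system.

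### A.3 From Formulas to Counter Systems

*Proof of Proposition 3.3.*

**Step 1: A vector-sum problem.** Let $h$ be a constant chosen below. Split the variables into $G=\lceil v/h\rceil$ groups of size at most $h$, and encode assignments to a group by integers in $[0,2^h)$. Let $\lambda_g$ be the number of clauses mentioning group $g$. We form lists of vectors, each vector having one *digit* per group and one extra coordinate.

- Each clause has a list with one vector for each assignment $(f_g)$ to its groups that satisfies it. The vector has $f_g$ in digit $g$ for each of these groups, and $\sum_gf_g^2$ in the extra coordinate.
- Each group $g$ has a list with one vector for each assignment $\bar f_g$. The vector has $\lambda_g(2^h-\bar f_g)$ in digit $g$, and $\lambda_g(4^h-\bar f_g^{\,2})$ in the extra coordinate.

All other entries are zero. The target has $\lambda_g2^h$ in digit $g$ and $4^h\sum_g\lambda_g$ in the extra coordinate.

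A satisfying assignment selects one vector from each list, and these sum to the target. Conversely, suppose some selection sums to the target. Digit $g$ says that the values $f$ proposed for $g$ by its clauses satisfy $\sum_f(f-\bar f_g)=0$. The extra coordinate says that $\sum_g\sum_f(f^2-\bar f_g^{\,2})=0$. Together these give
$$\sum_g\sum_f(f-\bar f_g)^2=0.$$
Thus every clause agrees with $(\bar f_g)$, which is a satisfying assignment.

We now pack the digits. In any selection, digit $g$ sums to less than $K_g=2^{h+1}(\lambda_g+1)$. The average of the $\lambda_g$ is at most $\kappa ch$, so concavity gives
$$\sum_g\log_2K_g\le G\bigl(h+1+\log_2(1+\kappa ch)\bigr)\le(1+\eta)(v+h)$$
once $h$ is a large enough constant. Pack the digits greedily into mixed-radix integers with radices $K_g$. Start a new integer when the product of the radices reaches $2^{v^{1/3}}$. No carries occur, so the answer is unchanged.

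We obtain lists $\mathcal V_1,\dots,\mathcal V_L\subseteq\mathbb N^D$ and a target $\tau\in\mathbb N^D$, with $D\le(1+\eta+o(1))v^{2/3}$. There are $O(v)$ vectors in total, each with at most $\kappa+1$ nonzero entries. All entries, including those of $\tau$, are at most $2^{v^{1/3}}\mathrm{poly}(v)$.

**Step 2: Checksums.** For $X\in\mathbb N^D$ and $0\le p\le2\kappa+2$, let $\mu_p(X)=\sum_{l=1}^Dl^pX_l$. Suppose $\Delta,\omega\in\mathbb N^D$ have the same checksums and $\omega$ has at most $\kappa+1$ nonzero entries. We claim that $\Delta=\omega$.

Indeed, $\sum_lQ(l)\Delta_l=\sum_lQ(l)\omega_l$ for every polynomial $Q$ of degree at most $2\kappa+2$. Taking $Q(l)=\prod_{j\in\operatorname{supp}\omega}(l-j)^2$ shows that $\Delta$ vanishes outside the support of $\omega$. Lagrange polynomials on that support then give equality.

**Step 3: The system.** Arrange all pairs $(t,\omega)$ with $\omega\in\mathcal V_t$ in an $R\times R$ table, where $R=O(\sqrt v)$. Repeat pairs to fill empty cells. Write $(t_{ij},\omega_{ij})$ for the entry in cell $(i,j)$.

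The counters are data $X_1,\dots,X_D$, row selectors $Y_1,\dots,Y_R$, stored checksums $C_0,\dots,C_{2\kappa+2}$, and controls $z_0,z_1,z_2$. The rules are as follows, with one Check rule for each column $j\in[R]$.

| Rule | Required equations | May raise |
|---|---|---|
| Load | $z_0-z_1=0$ | any $X_l$ or $Y_i$ |
| Check$_j$ | the equations in (3) | $z_1$ |
| Reset | $z_0-z_1+1=0$ | any $Y_i$, any $C_p$, or $z_2$ |
| Advance | $z_2-z_1=0$; $\ z_2-Y_i=0$ for all $i$; $\ \mu_p(X)-C_p=0$ for all $p$ | $z_0$ |

$$\begin{gathered}
1+\sum_i(z_0-Y_i)=0,\qquad z_0+1+\sum_it_{ij}(z_0-Y_i)=0,\\
\mu_p(X)-C_p+\sum_i\mu_p(\omega_{ij})(z_0-Y_i)=0\quad\text{for all }p.
\end{gathered}\tag{3}$$

Give $X,z_0,z_2$ sign $+1$, and give $Y,C,z_1$ sign $-1$. Every equation respects these signs, and no rule's equations mention a counter that it may raise.

A *$t$-checkpoint* is a state with $z_0=z_1=z_2=Y_1=\dots=Y_R=t$ and $C_p=\mu_p(X)$ for all $p$. The initial state is a $0$-checkpoint. The target is the $L$-checkpoint with $X=\tau$. Hence $T\le2^{v^{1/3}}\mathrm{poly}(v)$, and there are $D+O(\sqrt v)$ counters and rules.

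To give each rule a single guard, choose an integer $K$ exceeding the absolute value of every left-hand side on states whose counters sum to at most $T$. Replace equations $F_0=F_1=\dots=0$ by $\sum_iK^iF_i=0$. On these states the two conditions are equivalent, because the first nonzero $F_i$ is not divisible by $K$. Signs are preserved, and all coefficients have polynomial length.

**Step 4: Correctness.** From a $t$-checkpoint, any $\omega=\omega_{ij}$ with $t_{ij}=t+1$ can be added to $X$ as follows. Use Load to add $\omega$ and to raise $Y_i$ once. Apply Check$_j$. Use Reset to bring all $Y_i$ and $z_2$ to $t+1$ and to update the checksums. Then apply Advance, reaching a $(t+1)$-checkpoint. Thus a satisfiable formula gives a solution.

Conversely, follow a solution from a $t$-checkpoint with $t<L$. While $z_0=z_1=t$, Reset is disabled. If Advance were used, then afterwards $z_0>z_1$ and all $Y_i=t<z_0$. Only Advance could ever be used again, so the target would be unreachable.

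The solution therefore uses Load until it uses some Check$_j$. All $Y_i\ge t$, so the first equation in (3) says that exactly one row $i$ was raised, by one. The second gives $t_{ij}=t+1$. By Step 2, the remaining equations say that $X$ increased by exactly $\omega_{ij}$.

Now $z_1=t+1$ and $z_0=t$, so Load is disabled. If a Check rule were used again in this phase, its first equation would give $Y_i\le t+1$ for all $i$, and afterwards $z_1\ge t+2$. Only Check rules could ever be used again, so the target would be unreachable. Hence the solution uses Reset until it uses Advance, which produces a $(t+1)$-checkpoint.

By induction, the solution reaches an $L$-checkpoint at which $X$ is a sum of one vector from each list. After that it can only use Load, since $z_0$ and $z_1$ have reached their targets. So $C_0$ already has its final value, and $\mu_0(X)=C_0=\mu_0(\tau)$. Since $X\le\tau$ coordinatewise, $X=\tau$. The formula is therefore satisfiable. ∎

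### A.4 From Counter Systems to Test Selection

*Proof of Proposition 3.4.*

**Construction.** Let $g=\max(1,\max_{s,j}g_{sj})$ and $\Gamma=2T+gT+\max_s|\beta_s|$. Set
$$\rho_1=\frac{\rho}{4ng},\qquad \chi=\frac{\rho_1^2}{96T\Gamma},\qquad \rho_2=\frac{\chi}{2T^2},\qquad \alpha=\frac1{1-\rho_2},\qquad \delta=1-\frac{\rho_1^2}{32T^2\Gamma^2}.$$
In particular, $\delta^T\ge1/2$.

Create one unit-variance feature for each rule and each counter. Call a rule–counter pair $\{s,j\}$ *allowed* if $j\in I_s$. The correlations are:

- $0$ for allowed pairs;
- $\rho_1g_{sj}+\rho_2$ for all other rule–counter pairs;
- $\rho_2$ for all rule–rule and counter–counter pairs.

Each correlation is at most $\rho/(2n)$. This covariance $\Sigma$ therefore satisfies $\|\Sigma-I\|_2\le\rho/2$ and is positive definite.

Define
$$F_0=\sum_j\sum_{m<M_j}(T-M_j+m)^2.$$
Choose an integer $A$ with $A^2\rho_2\ge2(F_0+1)$, and set $a=A\Sigma^{-1}\mathbf 1$. Then $\langle y,x_i\rangle=A$ for each of these features. Set $E_s=0$ for rules and $E_j=-\sigma_j/\rho_2$ for counters.

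Finally, apply Lemma A.1 with $b_s=\rho_1\beta_s$ and $b_j=\sigma_j(T-M_j)$. Take $B\ge2nC/\rho$ with $B^2\ge6(T\|y\|^2+F_0+1)$. The new row and column of the covariance differ from those of the identity by at most $C/B$ in each entry. The enlarged covariance is thus within $\rho$ of $I$. All numbers have polynomial length.

Define the *excess* of a round as its loss minus $\|y\|^2-2A^2$. The excess of a policy is the discounted sum over its $T$ rounds. Minimizing excess is equivalent to minimizing $J_T$.

**Sets that are not allowed.** By (1), an allowed pair has excess
$$\langle x_s,W\rangle^2+\langle x_j,W\rangle^2\ge0. \tag{4}$$
Any other pair without the anchor has correlation $\varrho\in[\rho_2,1)$, so
$$\|P_Sy\|^2=\frac{2A^2}{1+\varrho}\le2A^2-A^2\rho_2.$$
The same upper bound holds for smaller sets. A policy that avoids the anchor but uses such a set has excess at least $\delta^TA^2\rho_2\ge F_0+1$. A policy that shows the anchor has $J_T\ge B^2/6$, so its excess is also at least $F_0+1$.

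**Allowed pairs.** Consider a policy that uses only allowed pairs. For a counter $j$,
$$e_j-E_j=\sigma_j\sum_{i<m_j}(1-\rho_2)^i,$$
which is within $\rho_2m_j^2$ of $\sigma_jm_j$. The counter values sum to at most $T$. Equation (2) and the choice $\chi=2\rho_2T^2$ give
$$\bigl|\langle x_s,W\rangle-\rho_1G_s(\mathbf m)\bigr|\le\chi,\qquad \bigl|\langle x_j,W\rangle-\sigma_j(T-M_j+m_j)\bigr|\le\chi.$$
Both main terms have absolute value at most $\Gamma$.

Substituting the main terms into (4) changes the total by at most $6T\Gamma\chi=\rho_1^2/16$. Removing the discount then changes it by at most $2T^2\Gamma^2(1-\delta)=\rho_1^2/16$. So a policy that shows $\{s_t,j_t\}$ in round $t$ has excess within $\rho_1^2/8$ of
$$F=\rho_1^2\sum_{t<T}G_{s_t}(\mathbf m^{(t)})^2+\sum_j\sum_{m<m_j^{(T)}}(T-M_j+m)^2 .$$

The second sum has exactly $T$ terms. Terms with $m<M_j$ are at most $(T-1)^2$, and exactly $T$ such terms are available. All other terms are at least $T^2$. The second sum therefore equals $F_0$ if the counters end at $\mathbf M$, and is at least $F_0+1$ otherwise.

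Guards take integer values. Hence $F=F_0$ for a solution, and $F\ge F_0+\rho_1^2$ for every other sequence of allowed pairs. A solution has excess at most $F_0+\rho_1^2/8$, while every other policy has excess at least $F_0+7\rho_1^2/8$. ∎

*Proof of Theorem 3.1.* We use the sparsification lemma (Impagliazzo, Paturi, and Zane, 2001). For every $\kappa$ and $\eta>0$ there is a constant $c$ with the following property. In time $2^{\eta v}\mathrm{poly}(v)$, any $\kappa$-CNF on $v$ variables can be written as a disjunction of at most $2^{\eta v}$ $\kappa$-CNFs on the same variables, each with at most $cv$ clauses.

Suppose the algorithm exists. We may take $\rho$ rational. Put $\eta=\varepsilon/4$, and apply Propositions 3.3 and 3.4 to each sparse formula. Run the algorithm and check whether its output is a solution of the counter system. This decides the formula.

We have $n\log_2T\le(1+\eta+o(1))v$. The factor $n^{O(n)}$, the input length, and the checking time are all $2^{o(v)}$. The total time is at most
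$$2^{(\eta+(1-\varepsilon)(1+\eta)+o(1))v}\le2^{(1-\varepsilon/2+o(1))v}.$$
This holds for every $\kappa$, contradicting SETH. ∎

### A.5 From Covers to Words

Let $u$ and $w$ be binary words. There are $q$ *readers*, each starting at the beginning of its own copy of $u$. They process $w$ from left to right.

- At a $1$, one reader whose next letter is $1$ must advance.
- At a $0$, either one reader whose next letter is $0$ advances, or nobody moves.

The readers *serve* $w$ if they process all of it. They need not finish $u$. Appending zeros to either word does not affect whether this is possible.

**Lemma A.2.** Given $A_1,\dots,A_N\subseteq[d]$ and $r\ge1$, put $q=r+1$. One can construct words $u,w$ of length $O(q^2Nd)$, in time linear in their length, such that $q$ readers can serve $w$ exactly when at most $r$ of the sets cover $[d]$.

*Proof.* For $A\subseteq[d]$ and $c\in[d]$, let the *cell* $C_c(A)$ be $011$ if $c\in A$ and $0101$ otherwise. Define the *block*
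$$B(A)=01^4\;\prod_{c=1}^d\bigl(C_c(A)\,01^3\bigr)\;(01)^{5qd}.$$
Each block contains $\beta=4+5d+5qd$ ones. Call its run of four ones the *header* and its runs of three ones the *markers*. All other runs of ones have length at most two. Set
$$u=B(A_1)\cdots B(A_N)\,B(\emptyset)^{rN+1},\qquad w=(01)^{qN\beta}\;0^q1^{4q}\;\bigl(011\,(01)^{2q-2}\,0^q1^{3q}\bigr)^d .$$
Call the last $d$ parenthesized factors of $w$ the *stages*. Each stage contains $5q$ ones.

Suppose $A_{i_1},\dots,A_{i_r}$ cover $[d]$, with repetitions allowed. Choose $i_q\le qN+1$ so that $\sum_{j=1}^q(i_j-1)=qN$. Since $u$ contains no $00$, a factor $01$ of $w$ can move any reader past its next $1$. Use the prefix $(01)^{qN\beta}$ to bring each reader $j$ to the start of block $i_j$. Use $0^q1^{4q}$ to read the headers.

In stage $c$, a reader whose set contains $c$ reads its cell on $011$. The other readers read their cells on $(01)^{2q-2}$. All readers then read their markers on $0^q1^{3q}$. Thus $w$ is served.

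Conversely, suppose $w$ is served. During a run of ones in $w$, each reader supplies letters from a single run of $u$. The factor $1^{4q}$ therefore forces each reader $j$ to read a whole header, say that of block $i_j$. Counting ones gives $\sum_j(i_j-1)=qN$. So some $i_j$ exceeds $N$, and at most $r$ readers are in blocks of nonempty sets. The stages contain only $5qd$ ones, so no reader reaches another header.

Assume inductively that at the start of stage $c$ every reader has just finished marker $c-1$, or the header if $c=1$. Every reader's next letter is then $0$. Only one reader can pass this zero during the opening $011$, and that reader must supply both ones. Its set therefore contains $c$.

The closing $1^{3q}$ forces every reader to read a whole marker. Each reader thus supplies at least five ones during the stage. The total is $5q$, so each supplies exactly five and has just finished marker $c$. This completes the induction, and the readers' sets cover $[d]$. ∎

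### A.6 From Words to Test Selection

*Proof of Proposition 4.2.* Take the words from Lemma A.2 and pad them with zeros to a common length $\ell$. Let $T=n\ell+1$.

**Features.** We use a clock, $q=r+1$ readers, four helpers, and the anchor, for a total of $n=q+6$ features. Each feature $i$ other than the anchor has a slope $p_i$, a base point $(s_i,z_i)$, and a step.

| Feature | $p_i$ | $(s_i,z_i)$ | Step |
|---|---|---|---|
| clock | $1$ | $(0,0)$ | $+1$ on a letter $1$ of $w$; $+2$ on a letter $0$ |
| each reader | $0$ | $(1,0)$ | $-2$ on a letter $1$ of $u$; $-3$ on a letter $0$ |
| skip | $1$ | $(2,2)$ | $-2$ |
| open | $4$ | $(2,2)$ | $-1$ |
| back$_1$ | $-1$ | $(-1,1)$ | $+1$ |
| back$_0$ | $1$ | $(-2,-2)$ | $+2$ |

With independent standard normals $Z_1,Z_2,\xi_i$, define
$$x_i=Z_1+\theta p_iZ_2+\theta^3\xi_i,\qquad y=x_{\rm clock}.$$
Then $\Sigma_{ij}=1+\theta^2p_ip_j+\theta^6\mathbf 1[i=j]$. This matrix is positive definite, and $1\le\|x_i\|^2\le2$.

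**Learning curve.** Let $\omega=\theta^5$. For $1\le m\le\ell$, specify the decrements of $\psi$ in three zones:
$$\begin{aligned}
\psi(m-1)-\psi(m)&=\nu\omega^2,\\
\psi(\ell+m-1)-\psi(\ell+m)&=\nu\omega(3-u_m),\\
\psi(2\ell+m-1)-\psi(2\ell+m)&=\nu(2-w_m).
\end{aligned}$$
Choose $\nu>0$ so that $\psi(0)=1$ and $\psi(3\ell)=0$, and let $\psi$ be zero afterwards. The initial errors are
$$E_{\rm helper}=-\frac{\text{step}}{\theta^3\nu\omega^2},\qquad E_{\rm reader}=\frac1{\theta^3\nu\omega},\qquad E_{\rm clock}=-\frac1{\theta^3\nu}.$$

Write $\zeta_i=\theta^3(e_i-E_i)$. A showing changes $\zeta_i$ by exactly the step in the table when $i$ is a helper in zone 1, a reader in zone 2, or the clock in zone 3. Call these showings *moves*.

Call the showings of readers in zone 1 and of the clock in zones 1 and 2 *warm-ups*. There are at most $(q+2)\ell$ warm-ups, and each changes $\zeta_i$ by at most $3\omega$. Showing the clock after zone 3 changes nothing.

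Add the anchor by Lemma A.1, with $b_i=-\theta^{-3}s_i-\theta^{-1}p_iz_i$ and $B^2\ge3\theta^{-2}$. Equation (2) becomes
$$\langle x_i,W\rangle=\theta^{-3}\Bigl(\sum_j\zeta_j-s_i\Bigr)+\theta^{-1}p_i\Bigl(\sum_jp_j\zeta_j-z_i\Bigr)+\theta^3\zeta_i. \tag{5}$$

**Legal histories.** Define a *position* $(s,z)$ that starts at $(0,0)$. A move of feature $i$ adds its step times $(1,p_i)$ to the position. Feature $i$ is *enabled* if $s=s_i$ and $p_i(z-z_i)=0$. The anchor is never enabled. A history is *legal* if each round shows either nothing or an enabled feature.

Only the clock is enabled at the origin, and each move of the clock reads the next letter of $w$. From the table, the only ways to return to the origin are the following *trips*:
$$\begin{aligned}
\text{letter }1:&\quad(0,0)\xrightarrow{\text{clock}}(1,1)\xrightarrow{\text{reader on }1}(-1,1)\xrightarrow{\text{back}_1}(0,0),\\
\text{letter }0:&\quad(0,0)\xrightarrow{\text{clock}}(2,2)\xrightarrow{\text{skip}}(0,0),\\
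\text{letter }0:&\quad(0,0)\xrightarrow{\text{clock}}(2,2)\xrightarrow{\text{open}}(1,-2)\xrightarrow{\text{reader on }0}(-2,-2)\xrightarrow{\text{back}_0}(0,0).
\end{aligned}$$
A reader with the wrong letter moves the position to $(-2,1)$ or $(-1,-2)$, where nothing is enabled.

At most $\ell$ trips can start. Each uses every helper at most once and makes at most one reader move. So in a legal history, helpers are shown only in zone 1, and readers only in zones 1 and 2. The description above therefore covers every legal history. In particular, some legal history completes $\ell$ trips exactly when $w$ can be served.

**Losses after a legal history.** The pair $(\sum_j\zeta_j,\sum_jp_j\zeta_j)$ differs from the position by at most $3n\ell\omega$ in each coordinate, and $|\zeta_i|\le4\ell$. By (5),
$$\bigl|\langle x_i,W\rangle-\theta^{-3}(s-s_i)-\theta^{-1}p_i(z-z_i)\bigr|\le(\theta^{-3}+4\theta^{-1})\,3n\ell\theta^5+4\ell\theta^3\le10n\ell\theta^2\le\theta .$$
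There are three cases for the next round.

- *An enabled feature $i$ is shown.* Then $|\langle x_i,W\rangle|\le\theta$. By (1), the loss is at most $\|y-x_i\|^2+\theta^2\le9\theta^2+2\theta^6+\theta^2\le11\theta^2<1$.
- *Nothing is shown.* The loss is $\operatorname{Var}(y)\ge1$.
- *A feature $i$ that is not enabled is shown.* The loss is at least $\theta^{-2}$. For the anchor, this follows from Lemma A.1. For any other feature, either $|s-s_i|\ge1$ and $|p_i(z-z_i)|\le16$, or $s=s_i$ and $|p_i(z-z_i)|=3$. In both cases $|\langle x_i,W\rangle|\ge2\theta^{-1}$, and the claim follows from $\|x_i\|^2\le2$.

Thus the first $T$ losses are all below $1$ exactly when each of those rounds shows an enabled feature. This can be checked in $O(T)$ steps by tracking the position and the counts.

**If a cover exists.** Follow a serving of $w$. Perform each feature's warm-ups just before its first move, when it is already enabled. After $\ell$ trips, show the clock forever. Every round has loss at most $11\theta^2$.

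**If no cover exists.** No legal history completes $\ell$ trips, so the clock is never legally shown after zone 3. A legal history therefore shows a feature in at most $(q+2)\ell+4\ell=T-1$ rounds. This proves the first claim of part 2.

For the second claim, let $t^*$ be the first illegal round, if there is one before $H$. Since $\theta^{-2}\ge2/(1-\delta)$, that round's discounted loss is at least $\operatorname{Var}(y)\sum_{t\ge t^*}\delta^t$. All but at most $T-1$ rounds of the legal prefix have loss $\operatorname{Var}(y)$. Hence
$$J_H(\pi)\ge\operatorname{Var}(y)\sum_{t<H,\ t\notin F}\delta^t$$
for some set $F$ of at most $T-1$ rounds. The right-hand side is smallest when $F=\{0,\dots,T-2\}$, which gives the stated bound.

**Size.** The values of $\psi$ are partial sums of $O(\log\frac1\theta)$-bit integers over a common denominator. The remaining data require one linear solve and a number of arithmetic operations polynomial in $n$. This gives the stated bounds on size and time. ∎

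### A.7 Approximation Lower Bounds

*Proof of Theorem 4.1.* In Proposition 4.2, let $\theta$ be the largest power of $1/2$ with
$$\theta\le\frac1{10T}\qquad\text{and}\qquad\frac{11\theta^2}{1-\delta}<2^{-T}\delta^T.$$
For fixed $\delta$, we have $\log\frac1\theta=O(T)$.

If a cover exists, the optimum is below $2^{-T}\delta^T$. A $2^T$-approximate policy then has total loss below $\delta^T$, so each of its first $T$ losses is below $1$. If no cover exists, no policy has this property. An approximation algorithm therefore decides Set Cover, which proves part 2.

For part 1, let $r=n-7\ge3$, and take a $\kappa$-CNF on $v$ variables. Split the variables into $r$ groups of size at most $\lceil v/r\rceil$. The universe consists of the clauses and $r$ group labels. For each assignment to a group, form a set containing that group's label and the clauses that the assignment satisfies. A cover by at most $r$ sets must use one assignment from each group, so it exists exactly when the formula is satisfiable.

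Here $T=2^{v/r}\mathrm{poly}(v)$, and the instance is built in time $O(T^2)\le2^{2v/3}\mathrm{poly}(v)$. An $O(T^{r-\varepsilon})$-time algorithm would decide the formula in time
$$\bigl(2^{2v/3}+2^{(1-\varepsilon/r)v}\bigr)\mathrm{poly}(v)$$
for every $\kappa$, contradicting SETH. ∎

*Proof of Corollary 5.1.* The preceding argument applies unchanged to $J_\infty$, which gives the bound for ratio $2^T$.

For additive error, take $\eta=\delta^T/2$. When a cover exists, a policy within $\eta$ of optimal again has loss below $\delta^T$, so the same check applies. By (1),
$$1\le\bar L\le\|y\|^2+\Bigl(\sum_i|E_i|\,\|x_i\|\Bigr)^2=2^{O(T)}.$$
Hence $\bar T=\Theta(T)$, which proves part 1.

For part 2, let $\theta$ be the largest power of $1/2$ that is at most $\gamma/(10T)$. Proposition 4.2 applies with $\delta=1-\gamma/T$, and all numbers have $O(\log T)$ bits. We have $J_\emptyset=\operatorname{Var}(y)/(1-\delta)$. If a cover exists, the optimum is at most $11\theta^2J_\emptyset\le\gamma J_\emptyset$. Otherwise, it is at least $\delta^{T-1}J_\emptyset\ge(1-\gamma)J_\emptyset$. Distinguishing the two cases decides the formula, so the same running-time contradiction follows. ∎
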